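\documentclass[preprint]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\sgn}{\mathop{\mathrm{sgn}}}
\newcommand{\sech}{\mathop{\mathrm{sech}}\nolimits}
\newcommand{\poly}{\mathrm{poly}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\begin{document}

\title{Intractability of the exact transient dynamics for driven associative memory models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The path-integral equations of the sequential associative memory reduce to a two-dimensional recursion, whereas those of the autoassociative memory have long been called intractable. We prove this intractability, in the worst case over time-dependent inputs. We consider synchronous Hebbian networks in the thermodynamic limit that store random patterns in cycles of length $\ell$; the case $\ell=1$ is the Little--Hopfield model. At zero temperature, for every finite $\ell$ and every positive rational loading rate, computing the overlap after $t$ steps to polynomially many digits is \#P-hard, and approximating it within a factor of two is NP-hard. This holds when the network starts at a stored pattern and the only input is one threshold common to all neurons. At every positive rational temperature, \#P-hardness holds if different populations of neurons may receive different inputs. For the sequential model, the overlap is computable in polynomial time for the same inputs. Finally, in the Little--Hopfield model at temperature $0<T<1$ and small loading rate, with population inputs that may depend on two stored patterns, it is \#P-hard even to decide which of the two is retrieved. The proofs rest on an exact expansion of the dynamics in noncrossing partitions of time.
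\end{abstract}

\maketitle

\section{Introduction}

Statistical mechanics describes many large information processing systems by a few order parameters. For associative memories, equilibrium theory gives the storage capacity and the phase diagram \cite{AGS}. Retrieval, however, is a process in time. One would like equations that are both exact and tractable, and that give the overlap with a stored pattern at every step.

For the autoassociative model, Gardner, Derrida and Mottishaw obtained exact equations by the path-integral method \cite{GDM,Coolen}. These contain a retarded self-interaction, and their direct evaluation takes a time exponential in the number of steps. The statistical neurodynamics \cite{AM,Okada} and the dynamical replica theory \cite{CS} are tractable but approximate; see \cite{Bolle} for a comparison of the signal-to-noise approach with the exact theory. Numerical studies, including recent ones \cite{Clark,Hara}, sample the effective process in the manner of Eissfeller and Opper \cite{EO}.

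The sequential model behaves differently. D\"uring, Coolen and Sherrington found that its self-interaction vanishes \cite{DCS}, and Kawamura and Okada reduced its transient dynamics to a recursion for the overlap and the noise variance \cite{KO}. A closed recursion is now also known for its many-body version \cite{Mishima}. Mimura, Kawamura and Okada connected the two models by storing cycles of a finite length $\ell$, for which the exponential sum returns \cite{MKO}.

Kawamura and Okada record the general view that no tractable exact treatment of the autoassociative model can be hoped for. This view is based on the number of terms in one formula. It does not exclude a better formula, and their own result shows that an exponential formula can collapse. To our knowledge, no complexity lower bound has been proved for these equations. The known hardness results for Hopfield networks concern finite networks with designed couplings \cite{FO,SO}. Those for thermodynamic limits of quantum spin systems also use designed interactions \cite{WC,AI}. In the present problem the couplings are random and have been averaged out, so nothing can be encoded in them.

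In this paper, we show that the input alone can encode a counting problem. At zero temperature, a single time-dependent threshold suffices, for every finite $\ell$ and every loading rate (Theorem~\ref{th:zero}). At positive temperature we use inputs that differ between populations of neurons (Theorem~\ref{th:finite}). Thus, unless all counting problems in \#P can be solved in polynomial time, the sequential model is the only member of the family whose response to such inputs can be computed to any given number of digits in polynomial time. These two theorems concern exponentially small overlaps. For the autoassociative model at $0<T<1$ and small loading rate, we also show that the hardness reaches the macroscopic outcome of retrieval (Theorem~\ref{th:retrieval}).

The paper is organized in the following way. The second section defines the models, and the third recalls the path-integral equations and gives upper bounds on their complexity. The fourth section derives the expansion in noncrossing partitions. The fifth and sixth sections treat zero and finite temperature, and the seventh treats the retrieval process. The Appendix verifies that the equations describe the limit of the network.

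\section{Networks Storing Cycles of Patterns}

Let $N$ spins $\sigma_i(s)=\pm1$ be updated synchronously by
\begin{equation}
\Prob[\sigma_i(s+1)\mid h_i(s)]=\tfrac12[1+\sigma_i(s+1)\tanh\beta h_i(s)],\qquad
h_i(s)=\sum_{j\ne i}J_{ij}\sigma_j(s)+\theta_i(s),
\end{equation}
where $\beta=1/T$. At $T=0$ the rule is $\sigma_i(s+1)=\sgn h_i(s)$. The network stores $p=\alpha N+O(1)$ independent uniform patterns in $\{\pm1\}^N$, arranged in cycles of length $\ell$:
\begin{equation}
J_{ij}=\frac1N\sum_{\mu=1}^{p/\ell}\ \sum_{k\bmod\ell}\xi_i^{\mu,k+1}\xi_j^{\mu,k}.
\end{equation}
The case $\ell=1$ is the autoassociative, or Little--Hopfield, model. The case $\ell=p$ is the sequential model, which we denote by $\ell=\infty$. We write $\xi^k=\xi^{1,k}$ and always start from $\sigma(0)=\xi^0$. The overlap is the limit in probability
\begin{equation}
m(t)=\lim_{N\to\infty}\frac1N\sum_i\xi_i^t\sigma_i(t).
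\end{equation}

A \emph{uniform input} is $\theta_i(s)=\theta(s)\in\mathbb Q$. At $T>0$ we also consider \emph{population inputs}. Here the neurons are divided, independently of the patterns, into populations $g$ of rational relative sizes, and
\[
\theta_i(s)=\theta_g(s)+\eta(s)\xi_i^{s+1},\qquad \theta_g(s)\in\mathbb Q\cup\{\pm\infty\},\quad\eta(s)\in\mathbb Q .
\]
A population is \emph{clamped} at time $s$ if $\theta_g(s)=\pm\infty$, which fixes its next spin, and \emph{free} otherwise.

The rational numbers $\alpha>0$ and $T\ge0$ and the length $\ell$ are constants. An instance of the \emph{overlap problem} is the table of inputs for $s=0,\dots,t-1$, written in binary, and an integer $L$ written in unary. The task is to compute $m(t)$ within $2^{-L}$. Hardness refers to polynomial-time Turing reductions. We use the fact that counting the independent sets of a graph is \#P-complete \cite{Valiant,PB}. By passing to the complement graph, counting the cliques of a given size is also \#P-hard.

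\section{Path-integral Method}

The limit is described by one effective spin \cite{GDM,Coolen,MKO}. It has a random population $g$ and independent uniform signs $\xi^k$, $k\bmod\ell$, which we call its bits. It starts at $\sigma(0)=\xi^0$ and obeys $\sigma(s+1)=\sgn h(s)$, where
\begin{align}
h(s)&=b(s)+(\Gamma\sigma)(s)+\phi(s)+\nu(s),\qquad(\Gamma\sigma)(s)=\sum_{1\le r<s}\Gamma(s,r)\sigma(r),\label{eq:h}\\
b(s)&=\theta_g(s)+\xi^{s+1}[m(s)+\eta(s)]+\Gamma(s,0)\xi^0 .
\end{align}
The thermal noises $\nu(s)$ are independent with density $\frac\beta2\sech^2\beta x$, and vanish at $T=0$. The crosstalk noise $\phi$ is an independent centered Gaussian vector with covariance $R$. The order parameters are
\begin{equation}
m(s)=E[\xi^s\sigma(s)],\qquad C(s,r)=E[\sigma(s)\sigma(r)],\qquad G(s,r)=\frac{\partial E[\sigma(s)]}{\partial b(r)},
\end{equation}
where the derivative is taken with everything else fixed. They determine
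\begin{equation}
\Gamma=\alpha\sum_{k\ge1,\ k\equiv-1}G^k,\qquad
R=\alpha\sum_{j,k\ge0,\ j\equiv k}G^jC(G^{\dag})^k .\label{eq:kernels}
\end{equation}
All congruences are modulo $\ell$. Since $G$ is strictly lower triangular, the equations are solved forward in time.

For a uniform input at $T=0$, the matrix $R$ is invertible. Indeed, if it is invertible up to time $s-1$, then every spin history up to time $s$ has positive probability. Hence $C$, and with it $R\succeq\alpha(1-G^\ell)^{-1}C(1-G^{\dag\ell})^{-1}$, is positive definite up to time $s$.

\begin{proposition}\label{pr:upper}
For $\ell=\infty$, the overlap problem is solvable in polynomial time for all the inputs defined above. For finite $\ell$ and $T>0$, it is solvable in polynomial time with a \#P oracle.
\end{proposition}

\begin{proof}
For $\ell=\infty$ we have $\Gamma=0$, and the equations become the recursion of Kawamura and Okada \cite{KO}. With a standard Gaussian $Z$ and a uniform sign $\xi$, it reads
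\[
m(s+1)=E[\xi Y],\qquad R(s+1,s+1)=\alpha+E[ZY]^2,
\]
where $Y=\tanh\beta\{\theta_g(s)+\xi[m(s)+\eta(s)]+Z\sqrt{R(s,s)}\}$, or the corresponding sign at $T=0$. Since $\alpha\le R(s,s)\le\alpha+1$, differentiation of the Gaussian density shows that this map has a Lipschitz constant depending only on $\alpha$. So $O(t+L)$ digits suffice at each step. The integrals are error functions, or one-dimensional Gaussian integrals of functions bounded and analytic in a fixed strip. They can be evaluated in polynomial time.

For $T>0$ we have $|G(s,r)|\le\beta$, so the entries of $\Gamma$ and $R$ are at most $2^{O(t)}$. Each new order parameter is a sum over spin histories of Gaussian averages of smooth functions. It is $2^{O(t)}$-Lipschitz in $b$ and $\Gamma$ and, by Gaussian interpolation, in $R$. Polynomially many digits therefore suffice, and we may add an exponentially small multiple of the identity to $R$. Each average is then approximated by a Riemann sum of exponentially many terms, each computable in polynomial time. A \#P oracle evaluates such a sum, as in \cite{Friedman}.
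\end{proof}

\section{Expansion of the Transient Dynamics}

From now on $\ell$ is finite. Fix the population and the bits, which we allow to take values in $[-1,1]$. Let $\rho$ be the joint density of $\phi+\nu$ at the free times. For a set $A$ of free times and $x\in[-1,1]^A$, define
\begin{equation}
\langle f\rangle_{A,x}=\int f\,\rho(h-b-\Gamma\sigma)\big|_{h_A=0}\prod_{s\notin A}dh(s).\label{eq:bracket}
\end{equation}
In the integrand, $\sigma(s+1)=x_s$ for $s\in A$, and $\sigma(s+1)=\sgn h(s)$ at the other free times. For $A=\emptyset$ this is the expectation of $f$. In general, $\langle1\rangle_{A,x}$ is the density at the origin of the fields $h_A$, when the spins that they determine are replaced by $x$. It does not involve $x_{\max A}$ or times after $\max A$, because the later fields can be integrated out one at a time.

Let $\omega(A)$ be the average of $\langle1\rangle_{A,x}$ over uniform $x$, the bits and the populations. A population that is clamped at some time in $A$ contributes zero. For $A=\{u_1<\dots<u_k\}$ put
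\begin{equation}
w(A)=2^k\omega(A)\prod_{i=1}^{k-1}\Gamma(u_{i+1},u_i+1).
\end{equation}
A tilde indicates that the bit $\xi^{\max A+1}$ is averaged uniformly over $[-1,1]$ instead of $\{\pm1\}$.

\begin{lemma}\label{le:chain}
Let $y(s)=m(s)+\eta(s)+\Gamma(s,0)$. Then
\begin{equation}
G(u+1,s)=\sum_{\min A=s,\ \max A=u}w(A),\qquad
m(u+1)=\sum_{s\le u}\tilde G(u+1,s)\,y(s),\label{eq:chain}
\end{equation}
where $\tilde G$ is the first sum with $\tilde w$ in place of $w$. The weight $w(A)$ vanishes unless all elements of $A$ are congruent. Moreover, $0\le w(A)\le w(A')$ for every nonempty initial segment $A'$ of $A$. The same holds for $\tilde w$.
\end{lemma}

\begin{proof}
Let $f=\sigma(u+1)$, with $u$ free. Let $r\le u$ be a free time later than all elements of $A$. On each orthant, $\partial/\partial b(r)$ acts on the integrand of (\ref{eq:bracket}) as $-\partial/\partial h(r)$. Integration over the two half-lines gives
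\begin{equation}
\frac{\partial}{\partial b(r)}\langle f\rangle_{A,x}
=\langle f\rangle_{A\cup\{r\},(x,1)}-\langle f\rangle_{A\cup\{r\},(x,-1)} .\label{eq:step}
\end{equation}
If $r=u$, the right side is $2\langle1\rangle_{A\cup\{u\}}$. If $r<u$, then $x_r$ enters only by shifting later fields, so the right side equals
\[
\int_{-1}^1dx_r\sum_{r'>r}\Gamma(r',r+1)\frac{\partial}{\partial b(r')}\langle f\rangle_{A\cup\{r\},(x,x_r)} .
\]
Iterating from $A=\emptyset$ and $r=s$ proves the formula for $G$.

Induction on time, using (\ref{eq:kernels}), now shows that $G,\Gamma\ge0$, and that $G(u+1,s)$ and $\Gamma(u,s+1)$ vanish unless $u\equiv s$. The terms with initial segment $A'$ are nonnegative, and they all arise from the one difference (\ref{eq:step}) with $A\cup\{r\}=A'$. This difference is at most $2\langle1\rangle_{A'}$, which gives $w(A)\le w(A')$.

Finally, $\Gamma(s,0)=0$ unless $s+1\equiv0$, so $b(s)=\theta_g(s)+\xi^{s+1}y(s)$. The overlap $m(u+1)$ is half the change of $E[\sigma(u+1)]$ when $\xi^{u+1}$ moves from $-1$ to $1$. Writing this change as the integral of a derivative gives the formula for $m$.
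\end{proof}

A partition of a set of times is \emph{noncrossing} if there are no $r<s<r'<s'$ with $r,r'$ in one block and $s,s'$ in another. A block is \emph{outer} if it does not lie between two elements of another block. Let $NC[s,u]$ be the set of noncrossing partitions of $\{s,\dots,u\}$. Put
\[
W(A)=\alpha^{|A|-1}2^{|A|}\omega(A)
\]
if all differences between consecutive elements of $A$ are at least $2$ and divisible by $\ell$, and $W(A)=0$ otherwise.

Each factor $\Gamma$ in $w(A)$ fills a gap of $A$, and each factor $G$ in $\Gamma$ supplies one outer block of that gap. Induction on $u-s$ therefore gives
\begin{equation}
G^k(u+1,s)=\sum_{\substack{\pi\in NC[s,u]\\ k\text{ outer blocks}}}\ \prod_{A\in\pi}W(A).\label{eq:NC}
\end{equation}
A nonzero term has $k\equiv u+1-s$, so the condition $k\equiv-1$ in (\ref{eq:kernels}) holds automatically in every allowed gap. This is the combinatorics of the moment--cumulant formula of free probability \cite{NS}.

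For $\eta=0$, iteration of the second formula in (\ref{eq:chain}) ends either at $m(0)=1$ or at some $\Gamma(s,0)$. Hence
\begin{equation}
m(t)=\sum_{\pi\in NC[0,t-1]}\ \sum_{i=0}^{k(\pi)-1}\kappa_i\prod_{A\in\pi}W_i(A).\label{eq:mNC}
\end{equation}
Here $k(\pi)$ is the number of outer blocks. We set $W_i=\tilde W$ on the outer blocks after the first $i$, and $W_i=W$ on all other blocks. The coefficients are $\kappa_0=1$ and, for $i\ge1$, $\kappa_i=\alpha$ if $i\equiv-1$ and $\kappa_i=0$ otherwise.

In the sequential model only the partition into singletons remains. For finite $\ell$, a block records the times at which one and the same neuron is at its threshold.

\section{Zero Temperature Case}

\begin{theorem}\label{th:zero}
Let $T=0$, let $\ell$ be finite and let $\alpha>0$ be rational. The overlap problem is \#P-hard for uniform inputs with $0<\theta(s)=O(t^2)$. For these inputs it is NP-hard to approximate $m(t)$ within a factor of two.
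\end{theorem}

The idea is as follows. A large threshold makes almost all spins $+1$. The exceptional spins form nested sets as the threshold varies, so the crosstalk that they cause at a given neuron is a Brownian motion indexed by the size of the set. We read the values of this Brownian motion as a truth assignment carried by the neuron. One time step selects a variable, and the next tests its value. The overlap is transmitted mainly through neurons whose assignment satisfies a prescribed formula.

\subsection{Encoding of a graph}

Let $H$ be a graph with vertices $1,\dots,V$, edges $1,\dots,M$ and $\mathcal N(H)$ independent sets. We may assume that it has no isolated vertex and that $M$ is large. All asymptotic notation refers to $M\to\infty$.

For each vertex $v$ we introduce two opposite literals, $v^0$ and $v^1$. To the edge $e=\{v,v'\}$ we assign the four-letter word $E_e=v^0\,v'^1\,v^1\,v'^0$. We then form the word
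\begin{equation}
\star\,E_1\star E_2\star\cdots\star E_M\,\star\label{eq:word}
\end{equation}
of length $n=5M+1$.

\begin{lemma}\label{le:word}
Consider noncrossing partitions of (\ref{eq:word}) in which all stars lie in one block and no block contains opposite literals. They have at least $M+1$ blocks. Those with exactly $M+1$ blocks, called optimal, correspond bijectively to the independent sets $x\in\{0,1\}^V$ of $H$. The star block contains all occurrences of the literals $v^{x_v}$, and the two remaining letters of each $E_e$ form a block.
\end{lemma}

\begin{proof}
Every block other than the star block lies within one $E_e$, and every $E_e$ needs at least one such block. If it has only one, then this block and the star block each take one literal of $v$ and one of $v'$. Three of the four choices are noncrossing. The exception is the choice in which the star block takes the middle letters $v'^1$ and $v^1$. Since the star block contains no opposite literals, its choices agree on all edges at a vertex.
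\end{proof}

Put
\begin{equation}
q=\max(\ell,2),\quad t=qn+1,\quad\epsilon=2^{-t^2},\quad\tau=\epsilon^n,\quad\lambda=\tau^{1/2}\epsilon^{1/4}.
\end{equation}
Thus $t^{O(t)}=\epsilon^{-o(1)}$ and $\epsilon^{-1}=\tau^{-o(1)}$. We call a quantity \emph{negligible} if it is at most $\exp(-\epsilon^{-c})$ for a constant $c>0$. It stays negligible when multiplied by $2^{\poly(t)}$.

The $j$th letter receives an \emph{address} $\tau_j$ and a value $c_j$. For the literal $v^c$ in $E_e$, these are $\tau_j=\tau[v+(2e+c)\epsilon]$ and $c_j=c$. For the $e$th star, they are $\tau_j=e\tau^n$ and $c_j=0$. Let $\varphi$ and $F$ be the density and the upper tail of the centered Gaussian law of variance $\alpha$, and let $a=F^{-1}(\tau/2)$. Define
\begin{equation}
\vartheta(0)=a+1,\qquad\vartheta(qj-1)=F^{-1}(\tau_j),\qquad\vartheta(qj)=a+\lambda c_j\qquad(1\le j\le n),
\end{equation}
and $\vartheta(s)=F^{-1}((V+s)\tau)$ at any remaining time. The input $\theta(s)$ is a dyadic number within $\tau^n$ of $\vartheta(s)$. It is computable in polynomial time. Put $f_0=\tau/2$ and $f_s=F(\vartheta(s))$ for $s\ge1$. Then
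\[
\tau^n\le f_s\le2t\tau,\qquad0<\vartheta(s)=O(t^2),\qquad\varphi(\vartheta(s))=O(t^2f_s).
\]

We call the times $qj$, $1\le j\le n$, \emph{tests}, and identify them with the letters. Two distinct positive times \emph{clash} if they are not both tests, or if they are tests of opposite literals. A set of times is \emph{admissible} if no two of its elements clash.

\subsection{Crosstalk noise}

Let $Z_0$ and $Z$ be standard Gaussians and $B$ a standard Brownian motion, all independent. We compare $\phi$ with
\[
X_0=\sqrt\alpha Z_0,\qquad X_{qj}=\sqrt\alpha\,[Z+2B(\tau_j)],\qquad X_s=\sqrt\alpha Z\ \text{ at all other times}.
\]
For an admissible set $A$, let $P(A)$ be the density of $X_A$ at $-\vartheta_A$. In this definition and in the proof below, the coordinate $\vartheta(0)$ is to be read as $\vartheta(0)+\xi^1$. If $A$ is an admissible set of tests with ordered addresses $\tau_{(1)}<\dots<\tau_{(k)}$, then
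\begin{equation}
P(A)=[1+O(\epsilon^{1/3})]\,\varphi(a)\prod_{i=2}^k[8\pi\alpha(\tau_{(i)}-\tau_{(i-1)})]^{-1/2}.\label{eq:P}
\end{equation}
Indeed, a nonzero increment of $\vartheta$ has size $\lambda$ and occurs only across an address gap of at least $\tau/2$, and $\lambda^2/\tau=\epsilon^{1/2}$.

We call $(z\cdot\Sigma^{-1}z)^{1/2}$ the \emph{Gaussian norm} of a vector $z$ for the covariance $\Sigma$. For every admissible $A$, the Gaussian norm of $\vartheta_A$ for the covariance of $X_A$ is $O(t^2)$, and $|\log P(A)|\le\poly(t)$.

\begin{lemma}\label{le:noise}
(i) If $A$ is not admissible, then $w(A)$ and $\tilde w(A)$ are negligible.

(ii) If $A$ is admissible, then $\langle1\rangle_{A,x}=[1+O(\epsilon)]P(A)$, uniformly over $x$ and over bits in $[-1,1]$.
\end{lemma}

\begin{proof}
Let $\phi_*$ be the positive multiple of $\phi(1)$ with variance $\alpha$. Together with the lemma, we prove
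\begin{align}
&\sum_rG(s,r)\le f_{s-1}/\epsilon,\qquad\Prob[\sigma(s)=-1]\le2f_{s-1}&&(s\ge1),\label{eq:H1}\\
&\Prob[\sigma(s)\ne\sgn(\vartheta(s-1)+\phi_*)]\le\tau^{1/4}f_{s-1}&&(s\ge2).\label{eq:H2}
\end{align}
The cases $A=\{0\}$ and $s=1$ follow from $h(0)=\theta(0)+\xi^1+\phi(0)$ and $R(0,0)=\alpha$. Let $u\ge1$, and assume (\ref{eq:H1}) and (\ref{eq:H2}) for $s\le u$. We prove the lemma for $\max A=u$, and then the two estimates for $s=u+1$. All fields below are at times at most $u$.

\emph{Step 1: the drift.} By (\ref{eq:H1}), $|m(s)|\le4f_{s-1}$ and $\sum_r\Gamma(s,r)\le2\alpha f_{s-1}/\epsilon$. Hence, for all values of the spins and bits in $[-1,1]$,
\begin{equation}
b(s)+(\Gamma\sigma)(s)=\vartheta(s)+O(f_{s-1}/\epsilon)\qquad(s\ge1).\label{eq:drift}
\end{equation}

\emph{Step 2: the covariance.} Let $e_k$, $k\bmod\ell$, be an orthonormal basis of $\mathbb R^\ell$. By (\ref{eq:kernels}), $R/\alpha$ is the Gram matrix in $L^2$ of the random vectors
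\[
\Phi(s)=\sum_{k\ge0}\sum_{r\ge0}G^k(s,r)\sigma(r)e_k .
\]
We identify scalars with multiples of $e_0$. Then $\Phi(0)=\xi^0$, and $\|\Phi(s)-\sigma(s)\|\le2f_{s-1}/\epsilon$ for $s\ge1$. Let $I_j$ be the indicator of $\phi_*<-\vartheta(qj-1)$. These events are nested and have probabilities $\tau_j$. From (\ref{eq:H1}) and (\ref{eq:H2}),
\begin{equation}
\|\Phi(s)-1\|\le\tau^{1/2-o(1)}\quad(s\ge1),\qquad\|\Phi(qj)-(1-2I_j)\|\le3\tau^{1/8}\tau_j^{1/2}.\label{eq:Phi}
\end{equation}
Let $\chi$ be the indicator of $\phi_*>-F^{-1}(2t\tau)$, normalized in $L^2$. Then $\|1-\chi\|\le\tau^{1/2-o(1)}$. The Gram matrix of $\xi^0$ and the vectors $\chi-2I_j$ is exactly the covariance of $X_0$ and the $X_{qj}$, divided by $\alpha$.

Let $\Lambda$ consist of time $0$ and the tests up to time $u$. Every other address is at distance at least $\epsilon\tau_j/t$ from $\tau_j$. The variance of $X_{qj}$ given the other coordinates of $X_\Lambda$ is therefore at least $\epsilon^2\tau_j$. Consequently, if $\sum_{s\in\Lambda}z_sX_s$ has variance one, then
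\[
|z_{qj}|\le\epsilon^{-1}\tau_j^{-1/2},\qquad\Big|\sum_jz_{qj}\Big|\le\alpha^{-1/2}.
\]
The first bound controls the errors in (\ref{eq:Phi}), and the second controls the common error $1-\chi$. We obtain
\begin{equation}
\mathrm{Var}\sum_{s\in\Lambda}z_s\phi(s)=[1+O(\tau^{1/9})]\,\mathrm{Var}\sum_{s\in\Lambda}z_sX_s\qquad\text{for all }z.\label{eq:cov}
\end{equation}
The first bound also shows that the error in (\ref{eq:drift}), together with the rounding error at time $0$, has Gaussian norm at most $\tau^{1/2-o(1)}$ on $\Lambda$. By (\ref{eq:Phi}), both conclusions hold as well for $\Lambda=\{0,s\}$, where $s$ is not a test. Every admissible set lies in a set $\Lambda$ of one of these two kinds.

\emph{Step 3: clashes.} Suppose that $r$ and $s$ clash, and put $\Delta=\vartheta(r)-\vartheta(s)$. If they are not both tests, then $|\log(f_r/f_s)|\ge\epsilon/(4t)$. Since $|(\log F)'|=O(t^2)$ on the relevant interval, this gives $|\Delta|\ge\epsilon^2$, while $\phi(r)-\phi(s)$ has standard deviation at most $\tau^{1/2-o(1)}$. If they test opposite literals, then $|\Delta|=\lambda$, and the standard deviation is $O(\sqrt{t\epsilon\tau})$ by (\ref{eq:cov}). In both cases the standard deviation is at most $\epsilon^{1/5}|\Delta|$, and the errors in (\ref{eq:drift}) are $o(|\Delta|)$.

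Let $A$ be an admissible set containing $s$. Fix a spin history, use it to define all the fields, and condition $\phi$ on $h_A=0$. The prescribed value of $\phi_A$ has Gaussian norm $O(t^2)$. The conditioning therefore shifts the mean of $\phi(r)-\phi(s)$ by $O(t^2)$ standard deviations. So $h(r)$ is conditionally Gaussian, with mean $[1+o(1)]\Delta$ and standard deviation at most $\epsilon^{1/5}|\Delta|$. Its density at zero is negligible, and so is the probability that its sign differs from that of $\Delta$. They remain negligible after multiplication by the density of $\phi_A$, which is at most $2^{\poly(t)}$, and summation over the at most $2^t$ histories.

It follows that the shortest inadmissible initial segment of an inadmissible set has negligible weight. Lemma~\ref{le:chain} then gives (i).

\emph{Step 4: admissible sets.} Let $A$ be admissible with $\max A=u$, and choose $\Lambda\supset A$ as in Step 2. Every $r\notin\Lambda$ clashes with $u$. By Step 3, we make a negligible error in (\ref{eq:bracket}) if we fix $\sigma(r+1)=\sgn[\vartheta(r)-\vartheta(u)]$ for these $r$ and integrate their fields over the whole line.

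What remains is the integral, over the subspace $h_A=0$ of $\mathbb R^\Lambda$, of the density of $\phi_\Lambda$ at $h-b-\Gamma\sigma$. By Step 2, this density equals that of $X_\Lambda$ at $h-\vartheta$ times $\exp[O(\tau^{1/9})(t+Q)]$, where $Q$ is the squared Gaussian norm of $h-\vartheta$. The minimum of $Q$ on the subspace is $O(t^4)$. Gaussian integration gives $P(A)\exp[O(\tau^{1/9}t^4)]$, which proves (ii).

\emph{Step 5: the next time.} Consider $w(A)$ for an admissible $A$ with $\max A=u$, and write $P(A)$ as a product of successive conditional densities. The earliest positive time in $A$ contributes a density $O(t^2f_u)$. Each later element is a test $qj$. It contributes a density of at most $\epsilon^{-1}\tau_j^{-1/2}$ and a factor $\Gamma=O(\tau_j/\epsilon)$, whose product is less than one. The factors due to time $0$ are also less than one. Thus $\sum_rG(u+1,r)=O(4^tt^2f_u)\le f_u/\epsilon$.

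By (\ref{eq:drift}) and (\ref{eq:Phi}), we have $|h(u)-\vartheta(u)-\phi_*|<\tau^{1/3}$ outside an event of negligible probability. The event $|\vartheta(u)+\phi_*|\le\tau^{1/3}$ has probability $O(t^2\tau^{1/3}f_u)$. This proves (\ref{eq:H2}) for $s=u+1$, and hence the rest of (\ref{eq:H1}).
\end{proof}

\subsection{The final overlap}

\begin{proof}[Proof of Theorem~\ref{th:zero}]
We first omit the inadmissible sets from (\ref{eq:chain}). The resulting error is negligible, because each of the $t$ stages of the recursion for $G$, $\Gamma$ and $m$ amplifies errors by at most $2^{\poly(t)}$. We may thus keep only admissible blocks in (\ref{eq:mNC}). Deleting time $0$ from each partition and applying Lemma~\ref{le:noise}, we find
\begin{equation}
m(t)=[1+O(t\epsilon)]\sum_\pi K(\pi)\prod_{A\in\pi}\alpha^{|A|-1}2^{|A|}P(A),\label{eq:sum}
\end{equation}
where $\pi\in NC[1,t-1]$ has admissible blocks. All times other than tests are singletons. So $\pi$ is a noncrossing partition of the word (\ref{eq:word}) with no opposite literals in one block.

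The factor $K(\pi)$ is the sum over $i$ in (\ref{eq:mNC}) and over the allowed ways of restoring time $0$, alone or in an outer block. Since $X_0$ is independent of the other coordinates, each term is $\kappa_i$ or $\alpha\kappa_i$, multiplied by $F(a)-F(a+2)$ if $i=0$ and by $\varphi(a)+\varphi(a+2)$ if $i\ge1$. Hence $K(\pi)$ is explicit, lies between $\tau/3$ and $t^{O(1)}\tau$, and depends only on the first elements of the outer blocks.

If the partition of the word has $k$ blocks, then (\ref{eq:P}) involves $n-k$ address gaps in all. Suppose that $k_\star$ of them lie between two stars, and $k'\le4M$ between two literals of the same vertex. Up to factors $t^{O(1)}$, these gaps are $\tau^n$ and $\epsilon\tau$ respectively, the other gaps are $\tau$, and $\varphi(a)$ is $\tau$. The product of $P(A)$ over the blocks of the word is therefore
\[
t^{O(t)}\,\tau^{3k/2-n/2-(n-1)k_\star/2}\,\epsilon^{-k'/2}.
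\]
We have $k_\star\le M$, with equality exactly when all stars lie in one block. Relative to an optimal partition, the term of $\pi$ is at most
\[
t^{O(t)}\,\epsilon^{-2M}\,\tau^{3(k-M-1)/2+5M(M-k_\star)/2}.
\]
If $k_\star<M$, the exponent of $\tau$ is at least $M$. If $k_\star=M$ and $\pi$ is not optimal, it is at least $3/2$ by Lemma~\ref{le:word}. There are at most $4^t$ partitions, and $\epsilon^{-2M}\le\tau^{-1/2}$. The nonoptimal partitions therefore make a relative contribution $O(\epsilon)$.

All optimal partitions have the same $K(\pi)$ and the same block sizes. In the star block, the gaps between stars and the gaps between literals of one vertex do not depend on the independent set. Every other gap, in any block, depends on it only through a factor $1+O(t\epsilon)$. Let $D$ be the term in (\ref{eq:sum}) that belongs to the empty independent set. We conclude that
\begin{equation}
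m(t)=[1+O(\epsilon^{1/4})]\,D\,\mathcal N(H).\label{eq:count}
\end{equation}
The number $D$ is at least $2^{-\poly(t)}$ and is computable to polynomially many digits in polynomial time. Since $\mathcal N(H)\le2^t$, polynomially many digits of $m(t)$ give $\mathcal N(H)$ by rounding.

For the last statement we use the standard blow-up of a graph \cite{Sinclair}. Replace every vertex by $V+10$ nonadjacent copies. If $H$ has independence number $k$, the new graph has between $J^k$ and $2^VJ^k$ independent sets, where $J=2^{V+10}-1$. By (\ref{eq:count}), its overlap within a factor of two determines $k$, which is NP-hard to compute.
\end{proof}

\section{Finite Temperature Case}

\begin{theorem}\label{th:finite}
Let $T>0$ and $\alpha>0$ be rational and let $\ell$ be finite. The overlap problem for population inputs, with the populations given as part of the instance, is \#P-hard. By Proposition~\ref{pr:upper}, it is thus polynomial-time equivalent to counting independent sets.
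\end{theorem}

\begin{proof}
Let $\mathsf H$ be the adjacency matrix of a graph on $n$ vertices, and let $0\le\lambda\le n^{-2}$ be rational. Let $(X_0,\dots,X_n)$ be centered Gaussian with covariance $\alpha\Sigma$, where $\Sigma=1\oplus(1+\lambda\mathsf H)$. We show that the network computes
\begin{equation}
I=E\prod_{j=1}^n\sech^2\beta(\theta_j+X_j)
\end{equation}
for any rational $\theta_j$, and that the values of $I$ determine the number of cliques.

\emph{The input.} Put $q=\max(\ell,2)$, $t=qn+2$ and $s_j=1+qj$ for $0\le j\le n$. One population of size $\gamma$ is free exactly at the times $s_j$, with threshold $0$ at $s_0$ and $\theta_j$ at $s_j$ for $j\ge1$. Each of the $D=(q-1)n$ other times in $[1,t-1]$ has its own population of size $\gamma$, which is free only at that time, with threshold $0$. All other neurons are always clamped. We take $\eta(1)=1$, and $\eta(s)=0$ otherwise.

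We clamp the latter neurons so that their spins at the times $s_j$ have correlation matrix $\Sigma$. To do so, draw a uniform row of a Hadamard matrix of order $O(n)$, and let $S_0,\dots,S_n$ be its first entries. Then select at most one edge $i<j$, each with probability $\lambda$, and overwrite $S_j$ by $S_i$. The result has $E[S_iS_j]=\Sigma_{ij}$ and polynomially many outcomes. We use one population for each outcome.

\emph{The overlap.} Everything is clamped at time $0$, so $G(s,0)=\Gamma(s,0)=0$ and $m(1)=0$. Thus $y(1)=1$ and $y(s)=m(s)$ for $s>1$. By (\ref{eq:chain}) and (\ref{eq:NC}), $m(t)$ is the sum over $NC[1,t-1]$ of the products of the weights $W$, with $\tilde W$ on the outer blocks.

Conditioning on $\phi$ and integrating (\ref{eq:bracket}) backward in time gives
\begin{equation}
\langle1\rangle_{A,x}\le(\beta/2)^{|A|}.\label{eq:apriori}
\end{equation}
Hence $W(A),\tilde W(A)\le\gamma\alpha^{|A|-1}\beta^{|A|}$. The entries of $G$ and $\Gamma$, and the overlaps at positive times, are therefore at most $\gamma2^{O(t)}$. Within this error, $R$ equals $\alpha\Sigma$ on the times $s_j$ and equals $\alpha$ on the diagonal.

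The function $\log\rho$ is $2\beta$-Lipschitz in each coordinate, because this is true of the thermal density. So we may drop $m$ and $\Gamma$ from (\ref{eq:bracket}) at the cost of a factor $\exp(\pm\gamma2^{O(t)})$. What remains is
\[
E\prod_{s\in A}\frac\beta2\sech^2\beta[\theta_g(s)+\eta(s)\xi^{s+1}+\phi(s)],
\]
which is $2^{O(t)}$-Lipschitz in $R$ by Gaussian interpolation.

Every block carries a factor $\gamma$, and all its times must be free for one population. The unique partition with the fewest blocks consists of $\{s_0,\dots,s_n\}$ and $D$ singletons. Therefore, uniformly in the $\theta_j$,
\begin{equation}
\frac{m(t)}{\gamma^{D+1}}=(\alpha\beta)^n\,\big(\beta E\sech^2\beta X_0\big)^D\,E[\tanh\beta(1+X_0)]\;I+O(\gamma2^{\poly(t)}).
\end{equation}
With $\gamma$ exponentially small, this yields any polynomial number of digits of $I$.

\emph{The cliques.} We use interpolation, following Valiant \cite{Valiant}. Let $c=2\alpha\beta^2$, let $d_j$ be the degree of vertex $j$, and choose $\theta_j$ by $e^{-2\beta\theta_j}=ze^{-2c\lambda d_j}$. Rounding is harmless, since $I$ is Lipschitz in $\theta_j$.

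Each factor of $I$ is $4v/(1+v)^2$ with $v=e^{-2\beta(\theta_j+X_j)}$. The $i$th derivative of this function is at most $8(i+1)!$ in absolute value on $v\ge0$. Hence $I$ is smooth for $z\ge0$, vanishes at $z=0$, and has derivatives up to order $2n+1$ bounded by $2^{\poly(n)}$. For $k\le n$, forward differences with an exponentially small step give its Taylor coefficient of order $n+k$ at $z=0$ to polynomially many digits. By the Gaussian moment generating function, this coefficient is
\[
(-1)^k4^ne^{-c\lambda\sum_jd_j}\sum_{\substack{x\in\mathbb Z_{\ge0}^n\\ \sum_jx_j=k}}e^{c\lambda\,x\cdot\mathsf Hx}\prod_{j=1}^n(1+x_j)e^{c(1+x_j)^2}.
\]
We have $x\cdot\mathsf Hx\le k^2-\sum_jx_j^2\le k(k-1)$, with equality throughout exactly when $x$ is the indicator of a $k$-clique. The sum is thus a polynomial in $e^{c\lambda}$ of degree at most $k(k-1)$. Its coefficient of that degree is $2^ke^{c(n+3k)}$ times the number of $k$-cliques. Lagrange interpolation at $\lambda=i/n^4$, $0\le i\le k(k-1)$, recovers this coefficient and loses only polynomially many digits.
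\end{proof}

\section{Retrieval Process}

We now show that the difficulty is not confined to small overlaps. Let $\ell=1$, let $\xi$ be the initial pattern, and let $\xi'$ be a second stored pattern, with overlap $m'(s)$. We allow the threshold of a neuron to depend on its population and on its two bits $(\xi_i,\xi_i')$. The effective field then contains the additional term $\xi'm'(s)$. For $T<1$, let $m_\beta$ be the positive solution of $m=\tanh\beta m$, which is the retrieval overlap at vanishing load.

\begin{theorem}\label{th:retrieval}
Let $0<T<1$ be rational and let $0<\delta<m_\beta/2$. There is $\alpha_0>0$ such that the following problem is \#P-hard for every rational $\alpha\in(0,\alpha_0)$. One is given an input as above, with the promise that $(m(t),m'(t))$ is within $\delta$ of either $(m_\beta,0)$ or $(0,m_\beta)$, and must decide which is the case.
\end{theorem}

\begin{proof}
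Let $\mu=m(t_0)$ be the final overlap for an input constructed in the proof of Theorem~\ref{th:finite}. That input does not involve $\xi'$, so $m'(t_0)=0$. Given $L$ and a rational $z$, we extend the input so that $\xi$ is retrieved if $\mu-z\ge2^{-L}$, and $\xi'$ is retrieved if $\mu-z\le-2^{-L}$. Bisection in $z$ then finds $\mu$ within $O(2^{-L})$, whatever answers are given in the remaining case. The extension uses the instability of the separatrix $m=m'$.

Choose a rational $f<1/2$ with $1/2<U=\beta f<1$; this is possible because $\beta>1$. Let $\mathcal A$ be a group of relative size $f$, formed from the neurons with $\xi=-\xi'$ in a fixed proportion of each population that has always been clamped. From time $t_0$ on, $\mathcal A$ is free. Its threshold is $-z\xi$ at time $t_0$ and zero afterwards. The neurons with $\xi=\xi'$ are clamped to $\xi$, and all others to $+1$.

We first bound the crosstalk uniformly in time. At each time at most a fraction $f$ of the neurons is free. If the row sums of $\Gamma$ up to time $s$ are at most $\bar\Gamma<1/\beta$, then (\ref{eq:chain}) and (\ref{eq:apriori}) give
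\begin{equation}
\sum_rG(s+1,r)\le\frac{\beta f}{1-\beta\bar\Gamma}.\label{eq:row}
\end{equation}
Fix $U'\in(U,1)$. For small $\alpha$, induction with $\bar\Gamma=\alpha U'/(1-U')$ shows that all row sums of $G$ are at most $U'$. Thus $R(s,s)\le\alpha/(1-U')^2$, and
\begin{equation}
E|\phi(s)|+\bar\Gamma=O(\sqrt\alpha),\label{eq:small}
\end{equation}
with a constant independent of the time and of the instance.

Put $d(t_0)=\mu-z$, and $d(s)=m(s)-m'(s)$ for $s>t_0$. On $\mathcal A$ we have $b(s)=\xi d(s)$ for $s\ge t_0$. The spins of $\mathcal A$ at times $1,\dots,t_0$ do not depend on $\xi$, and $\Gamma(s,0)=0$. Moreover $d(s+1)=2fE[\xi\sigma(s+1)\mid\mathcal A]$. Interpolating $\xi=-\xi'$ within $\mathcal A$, as in Lemma~\ref{le:chain}, gives
\[
d(s+1)=2\sum_{r=t_0}^s\tilde G(s+1,r)\,d(r),\qquad\tilde G\ge0 .
\]
So $d$ keeps the sign of $\mu-z$. From $\sech^2(x+y)\ge e^{-2|y|}\sech^2x$ and (\ref{eq:small}),
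\[
\tilde G(s+1,s)\ge[1-O(\sqrt\alpha)]\,\frac f2\int_{-1}^1\beta\sech^2[\beta\zeta d(s)]\,d\zeta .
\]
Keeping only the term $r=s$, we obtain
\begin{equation}
|d(s+1)|\ge[1-O(\sqrt\alpha)]\,2f\tanh\beta|d(s)| .
\end{equation}
The gain $2U$ of the signal exceeds one, although the gain $U$ of the crosstalk does not. For small $\alpha$ and $|\mu-z|\ge2^{-L}$, a prescribed number $O(L)$ of steps therefore gives $|d|\ge d_0$, where $d_0>0$ depends only on $\beta$ and $f$. At that time $m+m'=1$.

Finally we free all neurons, with zero thresholds, for a constant number $k_0$ of steps. By (\ref{eq:row}) with $f=1$, the row sums of $G$ are at most $2\beta$ as long as $\beta\bar\Gamma\le1/2$. The row sums of $(1-G)^{-1}$ then grow by a factor of at most $1+2\beta$ per step. Hence (\ref{eq:small}) persists for small $\alpha$, with a constant depending on $k_0$. The quantities $m_\pm=m\pm m'=E[\xi\sigma\mid\xi'=\pm\xi]$ obey
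\[
m_\pm(s+1)=\tanh\beta m_\pm(s)+O(\sqrt\alpha).
\]
Choose $k_0$ large and then $\alpha_0$ small. The final $m_+$ is within $\delta/2$ of $m_\beta$, and the final $m_-$ is within $\delta/2$ of $m_\beta\sgn(\mu-z)$. This is the required outcome.
\end{proof}

\section{Conclusions}

We expanded the transient dynamics of Hebbian networks in noncrossing partitions of time. In the sequential model one partition survives, and the recursion of Kawamura and Okada solves the dynamics in polynomial time. For every finite cycle length the sum can count independent sets or cliques. One uniform threshold suffices at zero temperature, and population inputs suffice at any positive temperature. Unless \#P problems are solvable in polynomial time, no choice of order parameters can therefore give a theory that is exact for these inputs and can be evaluated in polynomial time. Under the conditions of Theorem~\ref{th:retrieval}, no such theory can even always predict which pattern is retrieved.

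These are worst-case statements about the limit $N\to\infty$ at fixed $t$. They do not conflict with the success of sampling methods and approximate theories on ordinary inputs. We have not settled the case of a uniform input at a fixed positive temperature, or that of the network with no input.

\appendix
\section{Thermodynamic Limit}

We use the master theorem of Yang \cite{Yang}, in the non-Gaussian form of Golikov and Yang \cite{GY}. Consider a fixed finite computation that starts from standard Gaussian vectors in $\mathbb R^n$ and independent $n\times n$ matrices with independent uniform entries $\pm n^{-1/2}$. Each step multiplies a vector by one of the matrices or its transpose, or applies coordinatewise a function of earlier vectors and earlier coordinate averages. The functions are smooth, with polynomially bounded derivatives of all orders. The theorem states that every coordinate average converges almost surely to the expectation in a scalar model. In this model a product $Wx$ is represented by
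\[
\hat Z^{Wx}+\sum_yZ^y\,E\big[\partial Z^x/\partial\hat Z^{W^\dag y}\big],
\]
where $Z^x$ represents $x$ and the sum runs over earlier products $W^\dag y$. The variables $\hat Z^{Wx}$ are centered Gaussian with covariance $E[Z^xZ^{x'}]$. They are independent of the initial vectors and are independent for different matrices, with $W$ and $W^\dag$ counted as different.

We apply this to a smoothed network. The thermal noise is a permitted function of a Gaussian variable. We replace $\sgn x$ by $\tanh(x/\varepsilon)$, both in the update rule and in generating the condensed bits from Gaussian variables. Let $W_k$ be the matrix with entries $\xi_i^{\mu,k}/\sqrt N$, where $\mu$ runs over the uncondensed cycles. Since all proportions are rational, these matrices split into square blocks after boundedly many neurons and cycles are added. We include the diagonal of $J$, and subtract $\alpha\sigma_i(s)$ when $\ell=1$.

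Put $v_k(s)=W_k\sigma(s)$, so that the crosstalk is $\sum_kW_{k+1}^\dag v_k(s)$. In the scalar model,
\[
v_k=\hat v_k+Gv_{k-1}=\sum_{j\ge0}G^j\hat v_{k-j},
\]
where the $\hat v_k$ are independent with covariance $C$. The product $W_{k+1}^\dag v_k$ has a Gaussian part with covariance $(\alpha/\ell)E[v_kv_k^\dag]=R/\ell$, and a self-interaction with kernel $(\alpha/\ell)\sum_{j\equiv-1}G^j$. Summation over $k$ gives (\ref{eq:kernels}). For $\ell=1$, the term $j=0$ cancels the subtracted diagonal. By induction, $\sigma(s)$ depends on the bits of the retrieved cycle only through $\xi^s$, so the other overlaps in that cycle vanish. We obtain (\ref{eq:h})--(\ref{eq:kernels}) with the smoothed sign.

As $\varepsilon\to0$, the order parameters converge to the unsmoothed ones, by induction on time. Indeed, $h(s)$ has no atom at zero. Also $G(s,r)$ equals $E[\sigma(s)(R^{-1}\phi)(r)]$ at $T=0$, with $R$ restricted to times before $s$, and $2\beta E[\sigma(s)\tanh\beta\nu(r)]$ at $T>0$.

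It remains to compare with the original network. We have $\|J\|=O(1)$ with probability tending to one, and the fraction of fields near zero is small. A difference in the spins or fields that is small in mean square therefore produces a small difference at the next step. This removes the smoothing. It also removes the added neurons and the diagonal, which is $o(1)$ for $\ell\ge2$. The added cycles are removed in the same way, because their overlaps tend to zero by exchangeability.

For $\ell=\infty$, cut the long cycle into cycles of a fixed length $\ell'>t+1$. Up to time $t$, their equations are those of the sequential model. The two coupling matrices differ only in terms that act on the overlaps with the last pattern of each short cycle. The resulting difference of fields has mean square $O(1/\ell')$. The same comparison, followed by $\ell'\to\infty$, completes the proof.

\begin{thebibliography}{99}
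\bibitem{AGS} D. J. Amit, H. Gutfreund and H. Sompolinsky, Ann. Phys. \textbf{173}, 30 (1987).
\bibitem{GDM} E. Gardner, B. Derrida and P. Mottishaw, J. Physique \textbf{48}, 741 (1987).
\bibitem{Coolen} A. C. C. Coolen, \emph{Statistical mechanics of recurrent neural networks II. Dynamics}, cond-mat/0006011.
\bibitem{AM} S. Amari and K. Maginu, Neural Networks \textbf{1}, 63 (1988).
\bibitem{Okada} M. Okada, Neural Networks \textbf{8}, 833 (1995).
\bibitem{CS} A. C. C. Coolen and D. Sherrington, Phys. Rev. Lett. \textbf{71}, 3886 (1993).
\bibitem{Bolle} D. Boll\'e, J. Busquets Blanco and T. Verbeiren, \emph{The signal-to-noise analysis of the Little--Hopfield model revisited}, cond-mat/0307499.
\bibitem{Clark} D. G. Clark, \emph{Transient dynamics of associative memory models}, arXiv:2506.05303.
\bibitem{Hara} Y. Hara and Y. Kabashima, \emph{DMFT analysis of Hopfield network with plasticity}, arXiv:2605.22254.
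\bibitem{EO} H. Eissfeller and M. Opper, Phys. Rev. Lett. \textbf{68}, 2094 (1992).
\bibitem{DCS} A. D\"uring, A. C. C. Coolen and D. Sherrington, J. Phys. A \textbf{31}, 8607 (1998).
\bibitem{KO} M. Kawamura and M. Okada, J. Phys. A \textbf{35}, 253 (2002).
\bibitem{Mishima} M. Mishima, A. Sakata and K. Mimura, \emph{Sequential retrieval in dense associative memory: asymptotic dynamics and storage capacity}, arXiv:2609.13987.
\bibitem{MKO} K. Mimura, M. Kawamura and M. Okada, \emph{The path-integral analysis of an associative memory model storing an infinite number of finite limit cycles}, cond-mat/0310268.
\bibitem{FO} P. Flor\'een and P. Orponen, Complex Systems \textbf{3}, 577 (1989).
\bibitem{SO} J. \v S\'{\i}ma and P. Orponen, Neural Comput. \textbf{15}, 2727 (2003).
\bibitem{WC} J. D. Watson and T. S. Cubitt, \emph{Computational complexity of the ground state energy density problem}, Proc. STOC (2022).
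\bibitem{AI} D. Aharonov and S. Irani, \emph{Hamiltonian complexity in the thermodynamic limit}, Proc. STOC (2022).
\bibitem{Valiant} L. G. Valiant, SIAM J. Comput. \textbf{8}, 410 (1979).
\bibitem{PB} J. S. Provan and M. O. Ball, SIAM J. Comput. \textbf{12}, 777 (1983).
\bibitem{Friedman} H. Friedman, Adv. Math. \textbf{53}, 80 (1984).
\bibitem{NS} A. Nica and R. Speicher, \emph{Lectures on the Combinatorics of Free Probability} (Cambridge University Press, 2006).
\bibitem{Sinclair} A. Sinclair, \emph{Algorithms for Random Generation and Counting} (Birkh\"auser, 1993).
\bibitem{Yang} G. Yang, \emph{Tensor programs III: neural matrix laws}, arXiv:2009.10685.
\bibitem{GY} E. Golikov and G. Yang, \emph{Non-Gaussian tensor programs}, Advances in Neural Information Processing Systems \textbf{35} (2022).
\end{thebibliography}

\end{document}
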